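# COMPARISON OF LONG-TERM GROWTH RATES FOR PORTFOLIOS WITH TRANSACTION COSTS: TWO RISKY ASSETS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

An investor trades one bank account and $n$ log-normal stocks under proportional transaction costs, without borrowing or short sales. Suppose that, when trading is free, every constant-proportion portfolio grows at least as fast in a first market as in a second one. We ask whether the optimal long-run growth rates are ordered in the same way when both markets bear the same costs. For $n\le 2$ they are, for all costs and every constant relative risk aversion. In particular, with two stocks the growth rate is a nonincreasing function of their correlation. The reason is that the value function is submodular. For $n\ge 3$ and logarithmic utility, the comparison fails for every vector of positive costs: there are markets in which raising the correlation of two stocks, with all other parameters fixed, strictly increases the optimal growth rate.

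Key Words: portfolio selection, transaction costs, growth rate, comparison theorem, submodularity, completely positive matrix, shadow price

## 1. INTRODUCTION

An investor divides a fortune between a bank account and $n$ stocks with log-normal prices, and pays a proportional commission on each transfer. Borrowing and short sales are forbidden. Let $H(y)$ be the growth rate that would be obtained, if transfers were free, by keeping the fractions $y=(y_1,\dots,y_n)$ of wealth in the stocks. This quadratic function on the simplex $\Delta$ determines the interest rate, the drifts and the covariances. For given costs, the optimal growth rate is therefore a functional $\pi(H)$. Without costs $\pi(H)=\max_\Delta H$, which is nondecreasing in $H$. We ask whether this monotonicity survives the costs. A special case is the familiar rule that, other things being equal, a long-only investor prefers less correlated stocks.

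For one stock, the growth problem was solved by Taksar, Klass, and Assaf (1988) and Dumas and Luciano (1991). Akian, Sulem, and Taksar (2001), hereafter AST, treated any number of stocks with logarithmic utility. They wrote the problem as an ergodic singular control problem on $\Delta$ with running reward $H$, and characterized $\pi$ by a variational inequality. Their formulation suggests our question. It does not settle it, because a change of $H$ also changes the dynamics of the controlled process.

For several stocks, much of the later work concerns the no-transaction region and the regularity of the value function; see Chen and Dai (2013) and Chen and Qian (2026). The effect of correlation was examined numerically by Muthuraman and Kumar (2006) and, for small costs, by Possamaï, Soner, and Touzi (2015). The closest recent work is Jeon, Kim, and Oh (2026), on the long-run problem with two stocks and power utility. Under an interior condition they prove that the growth rate is strictly monotone in each spread, and they study its dependence on the correlation numerically. We know of no earlier result deciding whether $\pi$ is monotone in $H$, or in a correlation, for $n\ge2$.

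A third group of works supplies methods. Expectations of submodular functions of Gaussian vectors are compared by the interpolation of Slepian (1962); see Müller (2001). El Karoui, Jeanblanc-Picqué, and Shreve (1998) compare models by propagating convexity. In inventory theory, Chen, Hu, and He (2013) showed that, in dimension two, supermodularity together with concavity is preserved by certain optimizations over sets that are not lattices. Our Proposition 4.2 has a similar flavor, but concerns three variables and rests on homogeneity. We also use shadow prices, as in Cvitanić and Karatzas (1996) and Loewenstein (2000).

We show here that the answer depends on the number of stocks. The problem is stated in Section 2 and approximated in discrete time in Section 3. With two stocks, the value function is submodular: more of one asset never raises the marginal utility of another (Section 4). It follows that $\pi$ is monotone in $H$ when $n\le2$, for all costs and every constant relative risk aversion (Theorem 5.1). For arbitrary $n$, the comparison holds when the two covariance matrices differ by a semidefinite matrix (Proposition 5.3). Section 6 constructs shadow prices for logarithmic utility. With them we prove that, for this utility, every $n\ge3$ and every vector of positive costs, an increase of one correlation can strictly increase $\pi$ (Theorem 7.1). The third stock in the example is independent of the two stocks concerned.

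## 2. FORMULATION OF THE PROBLEM

On a filtered probability space, let $w=(w_1,\dots,w_n)$ be a centered $(\mathcal F_t)$-Brownian motion with positive definite covariance matrix $a=(a_{ij})$. The amounts $S_0(t)$ in the bank and $S_i(t)$ in stock $i$ satisfy

$$dS_0=rS_0\,dt+\sum_{i=1}^n(d\mathcal M_i-K_i\,d\mathcal L_i),\qquad dS_i=\alpha_iS_i\,dt+S_i\,dw_i+d\mathcal L_i-d\mathcal M_i, \tag{2.1}$$

with $S(0^-)=x$. The cumulative purchases $\mathcal L_i$ and sales $\mathcal M_i$ are adapted, nondecreasing and càdlàg. Stocks are measured at their sale value, and $K_i=1+\nu_i$ with $\nu_i>0$. The model of AST, with commissions $\lambda_i$ on purchases and $\mu_i$ on sales, takes this form with $K_i=(1+\lambda_i)/(1-\mu_i)$. We set $K=\max_iK_i$.

Let $\mathcal S=\mathbb R_+^{n+1}$ and $\mathcal S^*=\mathcal S\setminus\{0\}$, and let $e_0,\dots,e_n$ be the canonical basis. A policy is admissible if $S(t)\in\mathcal S$ for all $t$. The net wealth is $W(t)=\rho(S(t))$, where $\rho(x)=x_0+\dots+x_n$.

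Fix a risk aversion $\gamma>0$. Put $u(v)=\log v$ if $\gamma=1$, and $u(v)=v^{1-\gamma}/(1-\gamma)$ otherwise. For $x\in\mathcal S^*$, the finite horizon value and the optimal growth rate are

$$V_T(x)=\sup Eu(W(T)),\qquad \pi=\sup\,\liminf_{T\to\infty}\frac1T\log u^{-1}\big(Eu(W(T))\big), \tag{2.2}$$

where both suprema are over admissible policies. We shall see that $\pi$ does not depend on $x$.

On $\Delta=\{y\in\mathbb R^n_+:\sum_iy_i\le1\}$, define

$$H(y)=r+\sum_{i=1}^n(\alpha_i-r)y_i-\frac\gamma2\sum_{i,j=1}^na_{ij}y_iy_j. \tag{2.3}$$

Itô's formula gives the frictionless bound $V_T(x)\le u(\rho(x)e^{T\max_\Delta H})$. We identify the market $(r,\alpha,a)$ with $H$, and write $\pi(H)$ for its growth rate. Primes refer to a second market with the same $n$, $\gamma$ and costs. The question is whether

$$H'\le H\ \text{ on }\Delta\quad\Longrightarrow\quad \pi(H')\le\pi(H). \tag{2.4}$$

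## 3. A DISCRETE TIME APPROXIMATION

Let $R_0(t)=e^{rt}$ and $R_i(t)=\exp((\alpha_i-a_{ii}/2)t+w_i(t))$ be the prices. Products and quotients of vectors are taken componentwise. A position $x'\in\mathcal S^*$ is *reachable* from $x$ if

$$x'=x+\sum_{i=1}^n\big[l_i(e_i-K_ie_0)+m_i(e_0-e_i)\big],\qquad l_i,m_i\ge0. \tag{3.1}$$

Let $\mathcal E$ be the set of concave functions on $\mathcal S^*$ that are nondecreasing in each variable and have the form $u\circ U$, with $U$ positive, continuous and homogeneous of degree one. For $V\in\mathcal E$, set

$$\mathcal P_tV(x)=EV(xR(t)),\qquad \mathcal TV(x)=\sup\{V(x'):x'\text{ reachable from }x\}.$$

Cancelling a purchase against a sale of the same stock only adds cash. The supremum is thus attained at a transaction with $l_im_i=0$, and we always choose maximizers of this kind. They satisfy $\rho(x')\ge\rho(x)/K$. Executing the sales before the purchases, we obtain

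$$\mathcal T=\mathcal T_{10}\cdots\mathcal T_{n0}\,\mathcal T_{01}\cdots\mathcal T_{0n},\qquad \mathcal T_{ij}V(x)=\max_{0\le\theta\le1}V\big(x+\theta x_i(\kappa_{ij}e_j-e_i)\big), \tag{3.2}$$

with $\kappa_{i0}=1$ and $\kappa_{0i}=1/K_i$. These operators preserve order and map $\mathcal E$ into itself, and $\mathcal T^2=\mathcal T$.

By backward induction,

$$V_T^N=(\mathcal T\mathcal P_{T/N})^N(u\circ\rho)$$

is the value of the problem in which transactions occur only at the dates $t_k=kT/N$, $k<N$. It is attained by a Borel feedback policy.

LEMMA 3.1. *We have $V_T^N\le V_T$, and $V_T^N\to V_T$ pointwise on $\mathcal S^*$ as $N\to\infty$.*

*Proof.* The inequality is clear. Take a policy admissible for $x$, with wealth $W$, and let $\varepsilon>0$. The numbers of shares bought and sold up to time $t$ are $l_i(t)=\int_{[0,t]}R_i^{-1}d\mathcal L_i$ and $m_i(t)=\int_{[0,t]}R_i^{-1}d\mathcal M_i$.

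Start from $x+2\varepsilon e_0$ and copy the initial transaction. At each $t_k$, $1\le k\le N$, buy and sell the numbers of shares that the given policy trades during $(t_{k-1},t_k]$. After each such transaction, the stock holdings of the two policies agree. The difference of their discounted bank accounts lies within $\xi_N$ of $2\varepsilon$, where

$$\xi_N=\sum_i\big(K_il_i(T)+m_i(T)\big)\sup_{s,t\le T,\ |s-t|\le T/N}\left|\frac{R_i(t)}{R_0(t)}-\frac{R_i(s)}{R_0(s)}\right|\longrightarrow0\quad\text{a.s.}$$

Stop trading for good at the first date where the prescribed transaction would bring the discounted bank account below $\varepsilon$. Omit also the transaction at $T$, which cannot increase net wealth. The resulting policy is admissible. Its terminal wealth is always at least $\varepsilon e^{rT}$, and it is at least $W(T)$ on $\{\xi_N\le\varepsilon\}$. By Fatou's lemma,

$$\liminf_NV_T^N(x+2\varepsilon e_0)\ge Eu(W(T)).$$

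The position $x+2\varepsilon e_0$ is reachable from $(1+2\varepsilon/\rho(x))x$. We conclude by homogeneity, letting $\varepsilon\to0$. □

LEMMA 3.2. *For every initial position in $\mathcal S^*$,*

$$\pi=\sup_{T\in\{1,2,\dots\}}T^{-1}\log u^{-1}(V_T(e_0)).$$

*Proof.* Every $x$ is reachable from a multiple of $e_0$. With homogeneity, this bounds $\pi$ by the right-hand side.

Conversely, fix $T$ and $N$. Sell all stocks at each multiple of $T$, and in between use the rescaled optimal policy for $V^N_T(e_0)$. The gross returns over successive periods are independent and identically distributed. The functional $\log u^{-1}(Eu(\cdot))$ is additive over independent factors. The return over an incomplete period of length $t\le T$ is at least

$$K^{-N}\prod_{k<N}\min_i\frac{R_i(t\wedge t_{k+1})}{R_i(t\wedge t_k)},$$

whose negative moments are bounded uniformly in $t$. Hence $\pi\ge T^{-1}\log u^{-1}(V_T^N(e_0))$, and Lemma 3.1 applies. □

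## 4. SUBMODULARITY OF THE VALUE FUNCTION

Let $\mathcal E_s$ be the set of $V\in\mathcal E$ that are *submodular*, that is,

$$V(x+se_i+te_j)-V(x+se_i)\le V(x+te_j)-V(x),\qquad i\ne j,\quad s,t\ge0.$$

LEMMA 4.1. (i) *If $V\in\mathcal E_s$, then for each $i$ the function $V$ is convex with respect to $u(x_i)$ on $\{x_i>0\}$, the other variables being fixed. Moreover $V$ is $C^1$ in* int $\mathcal S$, *and each $\partial_iV$ is nonincreasing in every variable.*

(ii) *If $F\in\mathcal E$ is a function of two variables $(x_0,x_1)$ and is convex with respect to $u(x_1)$, then $F\in\mathcal E_s$.*

*Proof.* (i) In int $\mathcal S$, the right derivative $\partial_i^+V$ is nonincreasing in every variable and homogeneous of degree $-\gamma$. The right derivative of $V$ with respect to $u(x_i)$ is therefore

$$x_i^\gamma\,\partial_i^+V(x)=\partial_i^+V(x/x_i), \tag{4.1}$$

which is nondecreasing in $x_i$. This proves the convexity, which extends by continuity to points where other coordinates vanish.

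A function that is concave in $x_i$ and convex in $u(x_i)$ has equal left and right derivatives. A concave function with partial derivatives everywhere in an open set is $C^1$ there (Rockafellar 1970, Thms. 25.2 and 25.5).

(ii) By (4.1), $\partial_1^+F(x_0/x_1,1)$ is nondecreasing in $x_1$. Thus $\partial_1^+F(\cdot,1)$ is nonincreasing. By homogeneity $\partial_1^+F$ is nonincreasing in $x_0$, so $F$ is submodular. □

PROPOSITION 4.2. *For $n=2$, the operators $\mathcal P_t$ and $\mathcal T$ map $\mathcal E_s$ into itself.*

*Proof.* For $\mathcal P_t$ this is immediate. By (3.2), it remains to treat $G=\mathcal T_{ij}V$ with $V\in\mathcal E_s$. Let $k$ be the third index and $\kappa=\kappa_{ij}$.

We first allow the exchange between $i$ and $j$ in both directions at the same rate. Set

$$F(v,x_k)=\max_{0\le\theta\le1}V\big(\theta\kappa^{-1}v\,e_i+(1-\theta)v\,e_j+x_ke_k\big),\qquad \overline V(x)=F(\kappa x_i+x_j,x_k).$$

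The function $F$ belongs to $\mathcal E$. It is convex with respect to $u(x_k)$, as a supremum of such functions. Since it has only two variables, Lemma 4.1 shows that it is submodular, and that its gradient is continuous and nonincreasing. The gradient of $\overline V$ is then also continuous and nonincreasing in int $\mathcal S$.

Fix $x\in\operatorname{int}\mathcal S$ and consider the concave function $m\mapsto V(x+m(\kappa e_j-e_i))$. Its maximum over $[0,x_i]$ is $G(x)$, and its maximum over $[-x_j/\kappa,x_i]$ is $\overline V(x)$. If the first exceeds the value at $0$, the two maxima coincide. Thus $G=\overline V$ on the open set $\{G>V\}$.

If $G(x)=V(x)$, then every supergradient of $G$ at $x$ is a supergradient of $V$, because $G\ge V$. Hence $G$ is differentiable at $x$ and $DG(x)=DV(x)$. Being concave and differentiable in int $\mathcal S$, the function $G$ is $C^1$ there.

Restrict a partial derivative of $G$ to a line parallel to a coordinate axis. We obtain a continuous function $f$ that agrees at each point with one of two continuous nonincreasing functions $f_1,f_2$. For $t'>t$ close enough to $t$, continuity shows that $f(t')=f_l(t')$ is possible only if $f(t)=f_l(t)$. Hence $f(t')\le f(t)$. A continuous function with this property at every $t$ is nonincreasing. So $G$ is submodular in int $\mathcal S$, and on $\mathcal S^*$ by continuity. □

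COROLLARY 4.3. *For $n=2$, the value function $V_T$ is submodular for all $T$.*

*Proof.* Since $u\circ\rho\in\mathcal E_s$, each $V^N_T$ is submodular. Apply Lemma 3.1. □

## 5. COMPARISON OF TWO MARKETS

THEOREM 5.1. *Let $n\le2$, with arbitrary $\gamma>0$ and arbitrary costs. If $H'\le H$ on $\Delta$, then $V'_T\le V_T$ for all $T$, and $\pi(H')\le\pi(H)$. For any two markets,*

$$\min_\Delta(H-H')\le\pi(H)-\pi(H')\le\max_\Delta(H-H'). \tag{5.1}$$

COROLLARY 5.2. *If $n=2$ and the markets differ only in that $a_{12}<a'_{12}$, then*

$$0\le\pi(H)-\pi(H')\le\tfrac\gamma4(a'_{12}-a_{12}).$$

*Proof.* Apply (5.1) to $H-H'=\gamma(a'_{12}-a_{12})y_1y_2$. □

PROPOSITION 5.3. *Let $n$ be arbitrary. If $H'\le H$ on $\Delta$ and $a-a'$ is positive or negative semidefinite, then $V'_T\le V_T$ for all $T$, and $\pi(H')\le\pi(H)$.*

Both results rest on the next lemma. With $\alpha_0=r$, the generator of $\mathcal P_t$ is

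$$AV=\sum_{i=0}^n\alpha_ix_i\,\partial_iV+\frac12\sum_{i,j=1}^na_{ij}x_ix_j\,\partial_{ij}V.$$

LEMMA 5.4. *Let $\mathcal G\subset\mathcal E$ contain $u\circ\rho$ and be stable under $\mathcal T$, $\mathcal P_t$ and $\mathcal P'_t$. Suppose that $A'V\le AV$ in* int $\mathcal S$ *whenever $V\in\mathcal G$ is $C^2$ there. Then $V'_T\le V_T$ for all $T$, and $\pi(H')\le\pi(H)$.*

*Proof.* For $V\in\mathcal G$ and $0\le s\le h$, let $\Phi_s=\mathcal P_s\mathcal P'_{h-s}V\in\mathcal G$. In the variables $\log x_1,\dots,\log x_n$, this is a nondegenerate Gaussian convolution. Homogeneity determines the dependence on $x_0$. Thus $\Phi$ is smooth in $(0,h)\times\operatorname{int}\mathcal S$ and continuous up to $s=0$ and $s=h$.

The two semigroups commute, so $\partial_s\Phi_s=(A-A')\Phi_s\ge0$. Therefore

$$\mathcal P'_hV\le\mathcal P_hV\qquad\text{for }V\in\mathcal G, \tag{5.2}$$

on the boundary as well by continuity. Induction gives $(V^N_T)'\le V^N_T$, and Lemmas 3.1 and 3.2 complete the proof. □

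For $V\in\mathcal E$ of class $C^2$ and $x\in\operatorname{int}\mathcal S$, set

$$q_i=x_i\,\partial_iV(x),\qquad Q_{ij}=-\gamma^{-1}x_ix_j\,\partial_{ij}V(x),\qquad 0\le i,j\le n.$$

The vector $q$ is nonnegative and nonzero, and $Q$ is positive semidefinite. Euler's identity for $\partial_iV$ and the definition of $A$ give

$$\sum_{j=0}^nQ_{ij}=q_i,\qquad AV(x)=\sum_{i=0}^n\alpha_iq_i-\frac\gamma2\sum_{i,j=1}^na_{ij}Q_{ij}. \tag{5.3}$$

*Proof of Proposition 5.3.* Let $\mathcal G$ consist of the $V\in\mathcal E$ that are jointly convex with respect to $(u(x_0),\dots,u(x_n))$ in int $\mathcal S$. The Hessian in these variables has entries $\gamma(x_ix_j)^{\gamma-1}(\delta_{ij}q_i-Q_{ij})$. For smooth $V$, the convexity thus means $Q\preceq\operatorname{diag}(q)$.

The function $u(c\cdot x)$, with $c\in\mathcal S^*$, has $Q=qq^{\mathsf T}/\sum_iq_i$, and so has this convexity. Since members of $\mathcal G$ are nondecreasing, the convexity is preserved by composition with a nonnegative matrix without zero rows. It is also preserved by expectations and suprema. Taking $\theta<1$ in (3.2), we see that $\mathcal G$ has the stability required in Lemma 5.4.

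Let $c=\sum_iq_i$ and $p=q/c$. By (5.3) and the Cauchy–Schwarz inequality, $Q\succeq c\,pp^{\mathsf T}$. If $a\preceq a'$, it follows that

$$(A-A')V(x)\ge c\,(H-H')(p_1,\dots,p_n)\ge0.$$

If $a\succeq a'$, the bound $Q\preceq\operatorname{diag}(q)$ gives $(A-A')V(x)\ge\sum_iq_i(H-H')(v^i)\ge0$, where $v^0,\dots,v^n$ are the vertices of $\Delta$. □

*Proof of Theorem 5.1.* For $n=1$, the first assertion is contained in Proposition 5.3. For $n=2$ we apply Lemma 5.4 to $\mathcal G=\mathcal E_s$, which is stable by Proposition 4.2.

If $V\in\mathcal E_s$ is $C^2$, the matrix $Q$ has nonnegative entries. A positive semidefinite matrix of order at most four with nonnegative entries is completely positive: it is a finite sum of matrices $vv^{\mathsf T}$ with $v\ge0$ (Maxfield and Minc 1962). After normalizing these vectors,

$$Q_{ij}=\sum_kc_k\,y_i^ky_j^k,\qquad c_k\ge0,\quad y^k_i\ge0,\quad y_0^k+y_1^k+y_2^k=1.$$

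By (5.3), $q_i=\sum_kc_ky^k_i$, and hence

$$AV(x)=\sum_kc_kH(y^k_1,y^k_2). \tag{5.4}$$

The weights and the points depend on $V$ and $x$ but not on the market. So $H'\le H$ implies $A'V\le AV$.

Finally, adding a constant to $r$ and to all the $\alpha_i$ adds that constant to both $H$ and $\pi$. Together with monotonicity, this gives (5.1). □

REMARK 5.5. Suppose that $n\le2$ and $H'\le H$. By (5.2), the feedback policy that attains $(V_T^N)'$ yields at least the same expected utility when it is used in the market $H$. The investor can thus secure this value knowing only the lower bound $H'$.

## 6. POTENTIAL FUNCTION AND SHADOW PRICES

From now on $\gamma=1$. In this section there are two stocks, and transactions occur at the multiples of $h=1/N$.

PROPOSITION 6.1. *There exist $V\in\mathcal E_s$ and a constant $\pi_h$ such that*

$$\mathcal T\mathcal P_hV=V+\pi_hh,\qquad V(e_0)=0. \tag{6.1}$$

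*They satisfy $\mathcal TV=V$, $\log\rho\le V\le\log(K\rho)$ and $\pi_h\le\pi$. Moreover $\pi_h\to\pi$ as $N\to\infty$.*

*Proof.* Let $\mathcal K$ be the convex set of $V\in\mathcal E_s$ with $\mathcal TV=V$ and $V(e_0)=0$. Selling all stocks, or buying them from cash, gives $\log\rho\le V\le\log(K\rho)$. In int $\mathcal S$ we have $x\cdot DV=1$ and $\partial_0V\le\partial_iV\le K_i\partial_0V$, so that $0\le\partial_iV\le K/\rho$. By Ascoli's theorem, $\mathcal K$ is compact for uniform convergence on $\{\rho=1\}$.

The map $V\mapsto\mathcal T\mathcal P_hV-\mathcal T\mathcal P_hV(e_0)$ is continuous and preserves $\mathcal K$ by Proposition 4.2. Schauder's theorem gives (6.1).

For integer $T$, iterating (6.1) and using the bounds on $V$ yields

$$\pi_hT-\log K\le V_T^{NT}(e_0)\le\pi_hT.$$

By Lemmas 3.1 and 3.2, the first inequality gives $\pi_h\le\pi$ and the second gives $\liminf_N\pi_h\ge\pi$. □

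Let $\hat x$ be a position reachable from $x$ that attains $\mathcal T\mathcal P_hV(x)$, chosen as a Borel function of $x$. With $\mathbf 1=(1,1,1)$, define the *shadow prices*

$$z(x)=\lim_{s\downarrow0}DV(x+s\mathbf 1),\qquad x\in\mathcal S^*.$$

The limit is monotone by Lemma 4.1. The vector $z(x)$ is a supergradient of $V$ at $x$. It is nonincreasing in $x$ and homogeneous of degree $-1$, and

$$z(x)\cdot x=1,\qquad 0<z_0\le z_i\le K_iz_0. \tag{6.2}$$

Put $p_i(x)=z_i(x)\hat x_i$.

LEMMA 6.2. *For every $x\in\mathcal S^*$ the following hold.*

(i) *$V(\hat x)=V(x)$ and $\sum_ip_i(x)=1$. If stock $i$ is bought in passing from $x$ to $\hat x$, then $z_i(x)=K_iz_0(x)$. If it is sold, then $z_i(x)=z_0(x)$.*

(ii) *For each asset $i$, including the bank, $E[z_i(\hat xR(h))R_i(h)]\le z_i(x)$. If $\hat x_i>0$, equality holds and $z_i(\hat x)=z_i(x)$.*

(iii) *$E\log(p(x)\cdot R(h))\ge\pi_hh$.*

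*Proof.* We have $V(x)=\mathcal P_hV(\hat x)-\pi_hh\le V(\hat x)\le V(x)$. With $z=z(x)$ and the notation of (3.1),

$$0\le z\cdot(\hat x-x)=\sum_i\big[l_i(z_i-K_iz_0)+m_i(z_0-z_i)\big].$$

Each term is nonpositive by (6.2), which proves (i).

It follows that $\mathcal P_hV(x')-\pi_hh\le V(x')\le V(\hat x)+z\cdot(x'-\hat x)$ for all $x'$, with equalities at $x'=\hat x$. So $z$ is a supergradient at $\hat x$ of both $V$ and $\mathcal P_hV$. For $G=R(h)$ or $G=\mathbf 1$, and $t>0$, we obtain

$$tz_i\ge E\big[V(\hat xG+tG_ie_i)-V(\hat xG)\big]\ge tE\big[G_i\,z_i(\hat xG+tG_i\mathbf 1)\big].$$

Letting $t\downarrow0$ gives $z_i\ge E[G_iz_i(\hat xG)]$. After multiplication by $\hat x_i$ and summation over $i$, both sides equal $1$. This proves (ii).

The supergradient inequality at the point $x'/(z\cdot x')$ reads $V(x')\le V(\hat x)+\log(z\cdot x')$. Taking $x'=\hat xR(h)$ and expectations gives (iii). □

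The *optimal chain* from $x$ and its shadow prices are

$$X_0=x,\qquad X_{k+1}=\hat X_k\,\frac{R((k+1)h)}{R(kh)},\qquad Z_k^i=z_i(X_k).$$

By (6.1), $EV(X_k)=V(x)+\pi_hkh$. By Lemma 6.2, each $Z^i_kR_i(kh)$ is a supermartingale.

## 7. FAILURE OF THE COMPARISON FOR THREE RISKY ASSETS

THEOREM 7.1. *Let $\gamma=1$ and $n\ge3$, and let $\nu_1,\dots,\nu_n>0$ be arbitrary. There exist two markets that differ only in that $a_{12}<a'_{12}$, and for which*

$$\pi(H')>\pi(H).$$

*In particular (2.4) fails, since $H'=H-(a'_{12}-a_{12})y_1y_2\le H$ on $\Delta$. Stocks $3,\dots,n$ can be taken independent of stocks $1$ and $2$.*

The idea is the following. Stock 2 has a slightly negative excess return, so it can serve only as insurance against stock 1. Because of its cost, it must be held for a long time. Its payoff is then concentrated on paths along which stock 1 has the additional drift $a_{12}$. If $a_{12}$ is very negative, the holding of stock 1 collapses along these paths, and almost nothing is left to insure. If $a_{12}$ is only slightly negative, enough is left. Stock 3 creates a gap between the exponential rates that govern these two cases.

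### 7.1. The Markets

We use one result of AST (Sec. 9.2 and Prop. 9.1). For a single stock with Merton proportion $y^*=(\alpha-r)/a\in(0,1)$, the optimal growth rate is $H(\bar y)$, where $\bar y\in(y^*,1)$ depends only on $y^*$ and the cost. For $y^*=3/4$ and the cost $\nu_3$, write $\bar y=3/4+d$, so that $0<d<1/4$. Set

$$c_0=\frac12\Big(\frac14-d\Big),\qquad C_1=\frac{2K_1}{c_0},\qquad \sigma=\frac{\min(1,\nu_2)}{8C_1}.$$

Then $\sigma<c_0/2<1/16$. Choose $\delta\in(0,1)$ such that

$$\frac{(1+\delta)^3}{1-\delta}<1+\frac{\sigma^2}{32}. \tag{7.1}$$

For $\varepsilon>0$, put

$$\omega=\frac{\log K_1}{2\varepsilon},\qquad \beta=e^{-(1+\sigma^2/32)\omega},\qquad \underline\zeta=K_3^{1/4}e^{-(1+\sigma^2/16)\omega}. \tag{7.2}$$

For $b\in[-2,0]$, let $H_b$ be the market with $r=0$ and

$$(\alpha_1,\alpha_2,\alpha_3)=\Big(\varepsilon,\,-\beta,\,\frac34\sigma^2\Big),\qquad (a_{ij})_{i,j\le3}=\begin{pmatrix}1&b&0\\ b&5&0\\0&0&\sigma^2\end{pmatrix}. \tag{7.3}$$

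Each further stock has drift $0$ and variance $1$, and is independent of all the others.

The *reduced market* consists of the bank and stocks 1 and 3. It does not depend on $b$. Denote its function (2.3) by $H^\circ$ and its growth rate by $\pi^\circ$. We shall prove that, for small $\varepsilon$,

$$\pi(H_{-2})=\pi(H_0)=\pi^\circ<\pi(H_{-\delta}). \tag{7.4}$$

The objects $V,\pi_h,z,p,X_k,Z_k$ of Section 6 now refer to the reduced market, with indices $0,1,3$. All statements below hold for $\varepsilon$ small enough, and then for $h=1/N$ small enough depending on $\varepsilon$. These thresholds, and all terms $O(\cdot)$ in $h$, are uniform in the position $x$.

### 7.2. Estimates for the Reduced Market

We first locate the shadow weights by a level set of $H^\circ$. This device appears in AST (Lemma 8.1) for one stock and in Jeon et al. (2026) for two. Put $\zeta(x)=z_0(x)\hat x_1$.

LEMMA 7.2. *For all $x$, we have $p_0(x)\ge c_0$, $p_3(x)>0$ and $\zeta(x)\le\sigma$. For $t\ge-\hat x_0/2$,*

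$$V(\hat x+te_0)\ge V(x)+z_0(x)t-(z_0(x)t)^2/c_0. \tag{7.5}$$

*Proof.* By Itô's formula, $h^{-1}E\log(p\cdot R(h))\to H^\circ(p_1,p_3)$ uniformly over probability vectors $p$. Since the investor may ignore stock 1, we have $\lim\pi_h=\pi^\circ\ge\sigma^2(9/16-d^2)/2$. Lemma 6.2(iii) therefore gives

$$(p_1-\varepsilon)^2+\sigma^2(p_3-3/4)^2\le\varepsilon^2+\sigma^2d^2+o(1)\qquad(h\to0).$$

For $\varepsilon\le\sigma^2/2$ and small $h$, the right-hand side is at most $\sigma^2(d+\sigma)^2$. Hence $|p_3-3/4|\le d+\sigma$ and $\zeta\le p_1\le\sigma$. It follows that $p_0\ge1/4-d-2\sigma\ge c_0$.

By Lemma 4.1, $V$ is convex in $\log x_0$, and its derivative in this variable at $\hat x$ is $p_0$. Thus $V(\hat x+te_0)\ge V(x)+p_0\log(1+t/\hat x_0)$. Now use $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. □

Define $M_\theta(t)=\exp(\theta w_1(t)-\theta^2t/2)$ and

$$D=\frac{z_0(\hat xR(h))}{z_0(x)},\qquad \eta(x)=-\frac1hE[Dw_1(h)],\qquad \Theta=\max_{i=1,3}|\log R_i(h)|.$$

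Each $L^q$ norm of $\Theta$, $q<\infty$, is $O(h^{1/2})$, and $E\Theta^2\le(1+\sigma^2)h+O(h^2)$. We have $R_1(t)=e^{\varepsilon t}M_1(t)$. In the market $H_b$,

$$E[R_2(t)\mid w_1,w_3]=e^{-\beta t}M_b(t). \tag{7.6}$$

LEMMA 7.3. (i) *$ED=1$ and $|\log D|\le\Theta$.*

(ii) *For $\theta\ge0$, the sequences $Z^0_kM_\theta(kh)$ and $Z^3_kR_3(kh)M_\theta(kh)$ are supermartingales.*

(iii) *We have $0\le\eta(x)\le C_1\zeta(x)\le1$. For each real $\theta$,*

$$E[DM_\theta(h)]=1-\theta\eta(x)h+O(h^{3/2}). \tag{7.7}$$

*Proof.* (i) Since $\hat x_0>0$, Lemma 6.2(ii) gives $ED=1$ and $z_0(\hat x)=z_0(x)$. The bound follows from $e^{-\Theta}\hat x\le\hat xR(h)\le e^\Theta\hat x$, by monotonicity and homogeneity of $z$.

(ii) Inserting the factor $M_\theta(h)$ in an expectation shifts $w_1(h)$ by $\theta h\ge0$ and leaves $w_3$ unchanged. This can only lower $z(\hat xR(h))$. Apply Lemma 6.2(ii).

(iii) If $\hat x_1=0$, then $D$ is independent of $w_1$ and $\eta=0$. Otherwise $\hat x$ is interior. At an interior point $y$, for $s>0$,

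$$z_1(y+se_0)\ge z_1\big((1+s/y_0)y\big)\ge(1-s/y_0)z_1(y).$$

Hence $z_1(y)-z_1(y+se_0)\le sK_1z_0(y)/y_0$. Integrate this inequality from $y$ to $y+te_1$, divide by $s$, and let $s\downarrow0$. We get

$$0\le z_0(y)-z_0(y+te_1)\le tK_1z_0(y)/y_0.$$

Thus $D$ is locally Lipschitz in $w_1(h)$. Since $\hat x_1/\hat x_0\le\zeta/c_0$, its derivative satisfies

$$0\le-\partial D/\partial w_1\le(K_1\zeta/c_0)DR_1(h).$$

Gaussian integration by parts gives $\eta=-E[\partial D/\partial w_1]$. By (ii), $E[DR_1(h)]\le e^{\varepsilon h}\le2$, and the bounds on $\eta$ follow.

Finally, $E[DM_\theta]=1+E[(D-1)(M_\theta-1)]$. In $L^2$ we have $D-1=O(h^{1/2})$ and $M_\theta(h)-1=\theta w_1(h)+O(h)$. This proves (7.7). □

The next lemma is where stock 3 plays its part.

LEMMA 7.4. *If stock 1 is bought in passing from $x$ to $\hat x$, then $\zeta(x)\le\underline\zeta$.*

*Proof.* Run the optimal chain from $x$, and let $\tau\le\infty$ be the first index $k\ge1$ at which stock 1 is sold. Set $Y_k=Z^1_kR_1(kh)/z_0(x)$. By Lemma 6.2, $Y_0=K_1$ and $Y_{k\wedge\tau}$ is a martingale.

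For $1\le k\le\tau$, the holding of stock 1 in $X_k$ is at least $\hat x_1R_1(kh)$. Hence $Y_k\le1/\zeta(x)$ by (6.2). With $\lambda=2\varepsilon/(1+\sigma^2/16)$, we obtain for every $m\ge1$

$$K_1=EY_{m\wedge\tau}\le\zeta(x)^{-\lambda}\,EY_{m\wedge\tau}^{1-\lambda}. \tag{7.8}$$

Write $t=kh$ and $M=M_{1-\lambda}(t)$. The three sequences

$$Z^0_kM,\qquad Z^3_kR_3(t)M,\qquad R_3(t)^{-1/4}e^{\sigma^2t/32}M$$

are supermartingales: the first two by Lemma 7.3(ii), and the third because it is an exponential martingale. By Hölder's inequality, so is their geometric mean $G_k$ with the weights $1-5\lambda/4$, $\lambda/4$ and $\lambda$.

We have $Z^0\le Z^3\le K_3Z^0$ and $R_1(t)^{1-\lambda}=Me^{(1-\lambda)(\varepsilon-\lambda/2)t}$. Also $\varepsilon-\lambda/2=\lambda\sigma^2/32$. Therefore

$$G_k\ge\big(Z_k^0R_1(t)\big)^{1-\lambda}e^{\lambda^2\sigma^2t/32},\qquad G_0\le K_3^{\lambda/4}z_0(x)^{1-\lambda}.$$

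Choose $m$ with $e^{\lambda^2\sigma^2mh/32}\ge K_1$. Since $Z^1_\tau=Z^0_\tau$ and $Z^1_m\le K_1Z^0_m$, we have $(z_0(x)Y_{m\wedge\tau})^{1-\lambda}\le G_{m\wedge\tau}$. Optional stopping and (7.8) give $K_1\le\zeta(x)^{-\lambda}K_3^{\lambda/4}$. By (7.2), this is the assertion. □

### 7.3. Strongly Negative Correlation

PROPOSITION 7.5. *We have $\pi(H_{-2})=\pi(H_0)=\pi^\circ$.*

*Proof.* Both rates are at least $\pi^\circ$. For the opposite inequality we construct a shadow price for stock 2. First let $b=-2$.

Let $\chi(v)=0$ for $0\le v\le\underline\zeta$, and $\chi(v)=(v-\underline\zeta)^2/v$ for $v>\underline\zeta$. This function is $C^1$ and nondecreasing, and

$$\chi(v)\le v,\qquad v\chi'(v)\ge(v-\underline\zeta)^+,\qquad 0\le v^2\chi''(v)\le2\underline\zeta\quad(v\ne\underline\zeta).$$

Put $g=1+8C_1\chi$. By Lemma 7.2 and the choice of $\sigma$,

$$1\le g(\zeta(x))\le\min(2,K_2). \tag{7.9}$$

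Fix $x$, and write $\zeta=\zeta(x)$, $\eta=\eta(x)$, $M=M_{-2}(h)$ and $Y=DR_1(h)$. Let $\zeta^+=\zeta(\hat xR(h))$. If stock 1 is not bought at time $h$, then $\zeta^+\le\zeta Y$. If it is bought, then $\chi(\zeta^+)=0$ by Lemma 7.4. In both cases $\chi(\zeta^+)\le\chi(\zeta Y)$. Since $|\log Y|\le2\Theta$, Taylor's formula gives

$$\chi(\zeta^+)\le\chi(\zeta)+\zeta\chi'(\zeta)(Y-1)+\underline\zeta\,(e^{2\Theta}-1)^2. \tag{7.10}$$

Up to terms $O(h^{3/2})$, Lemma 7.3 gives $E[DM]=1+2\eta h$, $E[Y-1]=(\varepsilon-\eta)h$, and

$$E[(DM-1)(Y-1)]=E\big[(D-1-2w_1(h))(D-1+w_1(h))\big]=E(D-1)^2+(\eta-2)h.$$

Adding the last two identities, we find

$$E[DM(Y-1)]\le(\sigma^2+\varepsilon-1)h+O(h^{3/2})\le-h/2.$$

Moreover $E[DM(e^{2\Theta}-1)^2]\le5h$. Combining these estimates with (7.9), (7.10) and $\eta\le C_1\zeta$, we get

$$\begin{aligned}E[DMg(\zeta^+)]&\le g(\zeta)+4C_1\zeta h-4C_1(\zeta-\underline\zeta)h+40C_1\underline\zeta h+O(h^{3/2})\\&\le g(\zeta)(1+45C_1\underline\zeta h).\end{aligned}$$

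By (7.2), $45C_1\underline\zeta\le\beta$ for small $\varepsilon$. Run the optimal chain from $e_0$ and set $Z^2_k=Z^0_kg(\zeta(X_k))$. By (7.6), $Z^2_kR_2(kh)$ is a supermartingale. When $b=0$, the choice $Z^2=Z^0$ has the same property. For $i\ge4$, take $Z^i=Z^0$.

In both markets we now have $Z^0\le Z^i\le K_iZ^0$ for every stock, and every $Z^i_kR_i(kh)$ is a supermartingale. Consider any policy in the full market that starts from $e_0$ and trades at the multiples of $h$. A transaction cannot increase the value of the position at the prices $Z_k$. So $Z_k\cdot S(kh^-)$ is a supermartingale with initial value $1$.

For an integer $T=mh$, it follows that $E[Z^0_mW(T)]\le1$. Jensen's inequality, (6.2) and Proposition 6.1 then give

$$E\log W(T)\le-E\log Z^0_m\le\log K+EV(X_m)\le\log K+\pi^\circ T.$$

Letting $h\to0$, Lemma 3.1 yields $V_T(e_0)\le\log K+\pi^\circ T$ in the full market. Its growth rate is therefore at most $\pi^\circ$. □

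### 7.4. Weakly Negative Correlation

PROPOSITION 7.6. *We have $\pi(H_{-\delta})>\pi^\circ$.*

*Proof.* (i) *Stock 2 is profitable at the shadow prices.* Let $T$ be the least integer with $T\ge2(1+\delta)\omega$, and let $m=T/h$. For the optimal chain from any $x$, set

$$\Sigma(\theta)=\frac h{z_0(x)}\sum_{k<m}E\big[Z^0_kM_\theta(kh)\eta(X_k)\big]\ge0.$$

By (7.7), $E[Z^0_kM_\theta(kh)]/z_0(x)$ is bounded for $k\le m$, uniformly in $h$ and $x$. Summing (7.7) along the chain, we obtain

$$E[Z^0_mM_\theta(T)]/z_0(x)=1-\theta\,\Sigma(\theta)+O(h^{1/2}). \tag{7.11}$$

Now $E[Z^0_mR_1(T)]\le E[Z^1_mR_1(T)]\le K_1z_0(x)$. For $\theta=1$, the left-hand side of (7.11) is thus at most $K_1e^{-\varepsilon T}\le K_1^{-\delta}$. Hence

$$\Sigma(1)\ge c_1:=(1-K_1^{-\delta})/2.$$

Let $\theta'=(1+\delta^2)/(1-\delta)$. Lemma 7.3 gives $\Sigma(\theta')\le T$. We also have the identity

$$M_1(t)=M_{-\delta}(t)^{\delta}\,M_{\theta'}(t)^{1-\delta}\exp\Big(\frac{\delta(1+\delta)^2\,t}{2(1-\delta)}\Big).$$

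Since $\eta\ge0$, Hölder's inequality applies to $\Sigma(1)$ and yields

$$\Sigma(-\delta)\ge\Big(\frac{c_1}T\Big)^{1/\delta}\exp\Big(-\frac{(1+\delta)^2\,T}{2(1-\delta)}\Big).$$

The right-hand side does not depend on $h$ or $x$. As $\varepsilon\to0$, its logarithm is $-\omega(1+\delta)^3/(1-\delta)+O(\log\omega)$. By (7.1) and (7.2), we have $\delta\Sigma(-\delta)\ge4\beta T$ and $\beta T\le1/3$ for small $\varepsilon$. Fix such an $\varepsilon$. For small $h$, (7.6) and (7.11) give

$$E[Z^0_mR_2(T)]\ge e^{-\beta T}(1+3\beta T)z_0(x)\ge(1+\beta T)z_0(x).$$

Choose an integer $j$ with $(1+\beta T)^j\ge2K_2$, and put $T'=jT$ and $m'=jm$. By the Markov property, for every starting point $x$,

$$E[Z^0_{m'}R_2(T')]\ge2K_2z_0(x),\qquad E\big[(Z^0_{m'}R_2(T'))^2\big]\le C_2z_0(x)^2. \tag{7.12}$$

The second bound follows from $E[(DR_2(h))^2]=1+O(h)$, a consequence of Lemma 7.3(i). The constants $T'$ and $C_2$ do not depend on $h$ or $x$.

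(ii) *A better policy.* Let $0<\vartheta\le c_0/(2K_2)$. From a position $x$ of the reduced market, move to $\hat x$ and buy the amount $\vartheta/z_0(x)$ of stock 2. This leaves

$$x'=\hat x-K_2\vartheta z_0(x)^{-1}e_0$$

in the reduced market. By Lemma 7.2, $\hat x/2\le x'\le\hat x$. Thus $z_0(x)\le z_0(x')\le2z_0(x)$. By (7.5),

$$V(x')\ge V(x)-K_2\vartheta-K_2^2\vartheta^2/c_0.$$

Follow the optimal chain from $x'$ until time $T'$, holding stock 2 meanwhile. Then sell stock 2 for $\xi=\vartheta R_2(T')/z_0(x)$. Since $\mathcal TV=V$, we have $V(X_{m'}+\xi e_0)\ge V(\hat X_{m'}+\xi e_0)$. Applying (7.5) at $X_{m'}$ and (7.12) at $x'$, we get

$$\begin{aligned}EV(X_{m'}+\xi e_0)&\ge V(x')+\pi_hT'+2K_2\vartheta-4C_2\vartheta^2/c_0\\&\ge V(x)+\pi_hT'+\Gamma,\end{aligned}$$

where $\Gamma=K_2\vartheta-(K_2^2+4C_2)\vartheta^2/c_0$. Fix $\vartheta$ so small that $\Gamma>0$. This choice does not depend on $h$ or $x$.

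Repeat the construction $k$ times, starting from $e_0$. Since $V\le\log(K\rho)$, we obtain in the market $H_{-\delta}$

$$V_{kT'}(e_0)\ge k(\pi_hT'+\Gamma)-\log K.$$

Lemma 3.2 gives $\pi(H_{-\delta})\ge\pi_h+\Gamma/T'$. Letting $h\to0$ yields $\pi(H_{-\delta})\ge\pi^\circ+\Gamma/T'$. □

*Proof of Theorem 7.1.* Propositions 7.5 and 7.6 establish (7.4). Take $H=H_{-2}$ and $H'=H_{-\delta}$. □

REMARK 7.7. If only stocks 1 and 2 of (7.3) are kept, the growth rate is nonincreasing in $b$ by Corollary 5.2. The reversal is therefore caused by a stock that is independent of both. The theorem of Maxfield and Minc still applies when $n=3$, so the step of Theorem 5.1 that breaks down is Proposition 4.2. With three stocks, the transaction operator does not preserve submodularity.

REMARK 7.8. Theorem 7.1 is qualitative. The gain $\Gamma/T'$ provided by its proof is extremely small, and we make no claim about the size of the effect in calibrated markets. We have proved this theorem for logarithmic utility only.

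## REFERENCES

AKIAN, M., A. SULEM, and M. I. TAKSAR (2001): Dynamic Optimization of Long-Term Growth Rate for a Portfolio with Transaction Costs and Logarithmic Utility, *Math. Finance* 11(2), 153–188.

CHEN, X., and M. DAI (2013): Characterization of Optimal Strategy for Multiasset Investment and Consumption with Transaction Costs, *SIAM J. Financial Math.* 4, 857–883.

CHEN, X., P. HU, and S. HE (2013): Preservation of Supermodularity in Parametric Optimization Problems with Nonlattice Structures, *Operations Res.* 61, 1166–1173.

CHEN, X., and S. QIAN (2026): Regularity of Concave Singular Control Value Functions; preprint, arXiv:2609.23028.

CVITANIĆ, J., and I. KARATZAS (1996): Hedging and Portfolio Optimization under Transaction Costs: A Martingale Approach, *Math. Finance* 6, 133–165.

DUMAS, B., and E. LUCIANO (1991): An Exact Solution to a Dynamic Portfolio Choice Problem under Transactions Costs, *J. Finance* 46, 577–595.

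EL KAROUI, N., M. JEANBLANC-PICQUÉ, and S. E. SHREVE (1998): Robustness of the Black and Scholes Formula, *Math. Finance* 8, 93–126.

JEON, J., T. KIM, and J. OH (2026): Long Horizon Portfolio Choice with Two Illiquid Stocks under CRRA Utility; preprint, arXiv:2612.21561.

LOEWENSTEIN, M. (2000): On Optimal Portfolio Trading Strategies for an Investor Facing Transactions Costs in a Continuous Trading Market, *J. Math. Econ.* 33, 209–228.

MAXFIELD, J. E., and H. MINC (1962): On the Matrix Equation $X'X=A$, *Proc. Edinburgh Math. Soc.* 13, 125–129.

MÜLLER, A. (2001): Stochastic Ordering of Multivariate Normal Distributions, *Ann. Inst. Statist. Math.* 53, 567–575.

MUTHURAMAN, K., and S. KUMAR (2006): Multidimensional Portfolio Optimization with Proportional Transaction Costs, *Math. Finance* 16, 301–335.

POSSAMAÏ, D., H. M. SONER, and N. TOUZI (2015): Homogenization and Asymptotics for Small Transaction Costs: The Multidimensional Case, *Comm. Partial Diff. Eqs.* 40, 2005–2046.

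ROCKAFELLAR, R. T. (1970): *Convex Analysis*. Princeton: Princeton University Press.

SLEPIAN, D. (1962): The One-Sided Barrier Problem for Gaussian Noise, *Bell System Tech. J.* 41, 463–501.

TAKSAR, M., M. J. KLASS, and D. ASSAF (1988): A Diffusion Model for Optimal Portfolio Selection in the Presence of Brokerage Fees, *Math. Operations Res.* 13, 277–294.
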